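# Strong Universal Consistency of On-Line Back-Propagation in Slowly Growing Sigmoid Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study Robbins-Monro procedures whose sieve is a fully connected neural network of fixed depth with a smooth, bounded, strictly increasing activation. All weights are trained by on-line back-propagation, and randomly initialized units with zero output weight are added over time. Take step size $1/n$ and width $(\log n)^\gamma$, with $\gamma>1$, or $\gamma>1/2$ for one hidden layer. We prove that the network converges almost surely in $L_2$ to the regression function, for every i.i.d. sample with bounded regressors and square-integrable response. No penalty, truncation, restart or averaging is used. The result extends to stationary mixingale data and monotone self-referential models, with a rate for targets in a random-feature class. With faster growth, and rescaled hidden-layer steps in deep networks, forecasts also become rational in weighted time average in two further settings: contractive forward-looking models, including temporal-difference learning, and continuous monotone models with arbitrary feedback to a bounded state.

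## I. INTRODUCTION

Suppose that an unknown function $\theta_o$ is the root of a mapping $M$ on a Hilbert space $H$, and that at date $n$ only a noisy reading $M_n(Z_n,\theta)$ of $M(\theta)$ is available. Chen and White (2002) estimate $\theta_o$ by a projected form of the Robbins and Monro (1951) (RM) recursion,

$$\hat\theta_{n+1}=\hat\theta_n+a_nP_{k(n+1)}M_n(Z_n,\hat\theta_n),$$

where $P_k$ projects onto the first $k$ elements of a fixed basis and $k(n)\to\infty$. Their purpose is to describe agents who start without a parametric model, admit richer functional forms as data accumulate, and end up with rational expectations.

That analysis needs a linear sieve. The leading nonlinear sieve is the neural network, whose basis functions are themselves adjusted, and the RM procedure for a network is on-line back-propagation. The classical theory here has two separate parts. White (1989) and Kuan and White (1994) analyze back-propagation at a fixed width, where it may settle at a local optimum of a misspecified model. White (1990), Lugosi and Zeger (1995) and Chen and White (1999) let the width grow, but their estimators require a global optimization over the whole sample.

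More recent work proves consistency for networks fitted by gradient descent. The closest results are those of Ji, Li and Telgarsky (2021) for shallow classifiers and Drews and Kohler (2024) for deep regression networks. In both, a new network is fitted to each sample, its width is at least a power of the sample size, and training stops while the hidden weights are still near their initial values. Huang, Chen and Siew (2006) and Dai et al. (2014) add random units over time but never train their hidden weights. Training all the weights of a growing network is an old heuristic (Ash, 1989). Dogra (2026) proposes a general scheme for continuing deterministic gradient flows through enlarged architectures.

When the outcome being forecast depends on the forecasts, back-propagation need not descend any objective. Temporal-difference learning (Sutton, 1988) is the standard example, and Tsitsiklis and Van Roy (1997) show that it can diverge with a nonlinear approximator. Cai et al. (2019) and Cayci et al. (2023) give finite-horizon bounds for wide networks that are held near their initial weights.

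This paper shows that a single, uninterrupted run of back-propagation finds $\theta_o$ if the network is widened as it learns. Section II proves almost-sure norm convergence of the current network at every depth. It includes strong universal consistency with a width that is a power of $\log n$. To our knowledge, no such result was available for on-line back-propagation with all weights trained. Section III gives a rate. Section IV treats feedback and forward-looking models, where convergence holds in time average and needs no mixing condition. Section V summarizes, and the proofs are in the Mathematical Appendix.

Several ingredients are borrowed. Comparing the output layer with a combination of random units is common to Rahimi and Recht (2008), Daniely (2017) and Drews and Kohler (2024). Our bound on the output weights is related to those of Schapire and Warmuth (1996) and Brandfonbrener and Bruna (2020). Dependent errors are averaged over blocks, as in Metivier and Priouret (1984).

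The new difficulty is the infinite horizon, over which no unit need stay near its initial position. We pass the comparison from one cohort of recently added units to the next. Each cohort is used only briefly, and the cost of all the changes of cohort is negligible. Older units may travel arbitrarily far.

## II. ALMOST-SURE CONVERGENCE

Let $\mathcal X\subset\mathbb R^d$ be compact, put $\tilde x=(1,x)$, and let $|\cdot|$ be the Euclidean norm.

**ASSUMPTION A.1:** The activation $\sigma:\mathbb R\to\mathbb R$ is bounded and strictly increasing, with bounded continuous first and second derivatives.

The logistic function and $\tanh$ qualify. A network with $D\ge1$ hidden layers of width $k$ computes

$$h^1=\sigma(W^1\tilde x),\qquad h^l=\sigma(W^lh^{l-1}+b^l)\quad(2\le l\le D),\qquad f=c\cdot h^D,$$

where $\sigma$ acts coordinatewise. We call the $j$-th units of the $D$ layers *chain* $j$.

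Each weight has a *birth value*. Row $j$ of $W^1$ is born as $\omega_j$, where $\omega_1,\omega_2,\dots$ are independent with the standard normal law $\pi$ on $\mathbb R^{d+1}$. The entries of $W^2,\dots,W^D$ are born as those of the identity matrix. The entries of $b^l$ and $c$ are born as zero. The top unit of a newborn chain therefore computes

$$\varphi(x,\omega_j)=(\sigma\circ\cdots\circ\sigma)(\omega_j\cdot\tilde x),$$

and adding the chain leaves the output unchanged.

Let $\xi$ list the differences between all weights and their birth values. Let $P_k$ set to zero the coordinates that do not belong to the network of width $k$. If $\xi=P_k\xi$, we say that $\xi$ has width at most $k$. All networks of width at least $k$ then have the same output, denoted $f(x;\xi)$.

Given step sizes $a_n$, widths $k(n)$ and any nonrandom $\xi_1$ of width at most $k(1)$, the *RM procedure on a growing network* (RMN) is

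$$\xi_{n+1}=\xi_n+a_n\delta_nP_{k(n)}\nabla_\xi f(X_n;\xi_n),\qquad \hat\theta_n=f(\cdot\,;\xi_n).$$

Here $u_n=\hat\theta_n(X_n)$ is the forecast and $\delta_n$ is its residual. With $\delta_n=Y_n-u_n$ this is ordinary back-propagation for squared error. Every existing weight is trained, including those that connect different chains.

**ASSUMPTION A.2:** The nonrandom sequence $\{a_n\}$ is positive and nonincreasing, with $\sum a_n=\infty$. The nonrandom positive integers $k(n)$ are nondecreasing, $k(n)\to\infty$, and $a_nk(n)\to0$.

**ASSUMPTION A.3:** $\{Z_n\}$ is a strictly stationary sequence of random vectors, independent of $\{\omega_j\}$, and $X_n\in\mathcal X$ is a subvector of $Z_n$. The residual is $\delta_n=\rho(Z_n,u_n)$, where $\rho$ is measurable, $E\rho(Z_1,0)^2<\infty$, and for constants $0<\mu\le L$,

$$\mu\le-\frac{\rho(z,u)-\rho(z,u')}{u-u'}\le L\qquad\text{for all }z\text{ and }u\ne u'.$$

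Regression is the case $\rho=Y-u$. The assumption also lets the outcome respond to the forecast, as in a cobweb market, provided the slope of the response is bounded and uniformly below one.

Let $H$ be the $L_2$ space of the law of $X_1$, with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Define

$$M(\theta)(x)=E[\rho(Z_1,\theta(x))\mid X_1=x].$$

Solving pointwise shows that $M$ has a unique root $\theta_o$, with $|\theta_o|\le|M(0)|/\mu$. Moreover, $-M$ is the gradient of the convex functional

$$V(\theta)=-E\int_{\theta_o(X_1)}^{\theta(X_1)}\rho(Z_1,u)\,du,\qquad \frac\mu2\|\theta-\theta_o\|^2\le V(\theta)\le\frac L2\|\theta-\theta_o\|^2. \tag{2.1}$$

As a function of the weights, $V(f(\cdot\,;\xi))$ is in general not convex. Its negative gradient is

$$F(\xi)=E[\rho(Z,f(X;\xi))\nabla_\xi f(X;\xi)],$$

where the expectation is over $Z$ alone.

Let $\mathcal G^n$ be generated by $\{\omega_j\}$ and $Z_1,\dots,Z_n$, and let $\|\cdot\|_2$ be the $L_2$ norm of a random variable. We impose a mixingale condition.

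**ASSUMPTION A.4:** There are $C_0<\infty$ and $\nu\in(0,1)$ with the following property. If $n,j,S\ge1$, and $\theta,h$ are $\mathcal G^n$-measurable random functions on $\mathcal X$ whose sup norms and Lipschitz constants are at most $S$, then

$$\big\|E[\rho(Z_{n+j},\theta(X_{n+j}))h(X_{n+j})\mid\mathcal G^n]-(M(\theta),h)\big\|_2\le C_0S^2j^{-\nu}.$$

For i.i.d. data the left side is zero. The condition also holds if $E|\rho(Z_1,0)|^r<\infty$ for some $r>2$ and the coefficients of absolute regularity $b(j)$ decay at any polynomial rate. Indeed, Berbee's (1979) lemma gives a copy of $Z_{n+j}$ that is independent of $\mathcal G^n$ and differs from it with probability at most $b(j)$. Hölder's inequality then bounds the left side by a multiple of $S^2b(j)^{1/2-1/r}$.

We measure growth on the time scale $t_n=\sum_{i<n}a_i$. Chain $j$ is born at date $n_j=\min\{n:k(n)\ge j\}$. Put

$$s_j=t_{n_j},\qquad w_j=s_{j+1}-s_j,\qquad K_j=\begin{cases}1,&D=1,\\ j,&D\ge2.\end{cases}$$

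Thus $w_j$ is the waiting time between births. Throughout, $\kappa>0$ is a sufficiently small constant that depends only on $D$ and $\nu$.

**ASSUMPTION A.5:** (1) $na_n+k(n)=O(n^\kappa)$; (2) $K_jw_j^2=o(s_j)$.

The first result replaces the random recursion by a gradient recursion with summable errors. It needs no prior bound on the weights.

**LEMMA 2.1:** Let the RMN satisfy A.1–A.4 and A.5(1), and put $\eta=\nu/16$. Almost surely there is a sequence $\bar\xi_n$, of width at most $k(n-1)$ for $n\ge2$, such that

$$\bar\xi_{n+1}=\bar\xi_n+a_nP_{k(n)}F(\bar\xi_n)+R_n,\qquad\sum_nn^\eta|R_n|<\infty,\qquad|\bar\xi_n-\xi_n|=O(n^{-\eta}).$$

**THEOREM 2.2:** Let the RMN satisfy A.1–A.5. Then $\|\hat\theta_n-\theta_o\|\to0$ a.s.

The theorem assumes no smoothness of $\theta_o$, no density for $X_n$, and nothing about the critical points of the loss.

**COROLLARY 2.3** (strong universal consistency): Assume A.1. Let $a_n=1/n$ and $k(n)=\lceil(\log(n+1))^\gamma\rceil$, where $\gamma>1/2$ if $D=1$ and $\gamma>1$ if $D\ge2$. Let $(X_n,Y_n)$ be any i.i.d. sequence in $\mathcal X\times\mathbb R$, independent of $\{\omega_j\}$, with $EY_1^2<\infty$. Then the RMN with $\delta_n=Y_n-u_n$ satisfies

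$$\big\|\hat\theta_n-E[Y_1\mid X_1=\cdot\,]\big\|\to0\quad\text{a.s.}$$

**REMARK 2.4:** (i) Unbounded regressors are covered by first applying $\arctan$ to each coordinate, which does not change the conditional expectation.

(ii) If $D=1$ and $1/2<\gamma<1$, then $w_j\to\infty$. The network spends ever longer periods at a fixed width, during which it may approach a poor local optimum. This does not affect the limit.

(iii) With smaller steps, the width can grow as slowly as we please at any depth. Choose any birth dates with $n_1=1$ and $n_{j+1}\ge2n_j$, and set $a_n=1/(n_{j+1}\sqrt j)$ for $n_j\le n<n_{j+1}$. Then $1/(2\sqrt j)\le w_j\le1/\sqrt j$, so A.2 and A.5 hold.

## III. RATE OF CONVERGENCE

For a rate we restrict the target to the random-feature class

$$\mathcal R=\Big\{\int q(\omega)\varphi(\cdot\,,\omega)\,\pi(d\omega):\ q\text{ bounded and measurable}\Big\}.$$

This class is dense in $C(\mathcal X)$; see Lemma A.2.

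**THEOREM 3.1:** Let the RMN satisfy A.1–A.4 and A.5(1). If $\sup_jK_jw_j^2<\infty$ and $\theta_o\in\mathcal R$, then

$$\|\hat\theta_n-\theta_o\|^2=O(t_n^{-1}\log t_n)\quad\text{a.s.}$$

For $D=1$ and $k(n)=1+\lfloor t_n\rfloor$, the bound is $O(\log k(n)/k(n))$. Up to the logarithm, this is the familiar sampling bound for approximation by $k$ units (Barron, 1993; Rahimi and Recht, 2008), now attained by the recursion itself.

At any depth, $a_n=n^{\kappa/2-1}$ and $k(n)=1+\lfloor t_n^2\rfloor$ give $O(n^{-\kappa/2}\log n)$. The exponent does not depend on $d$. We do not claim that it is optimal.

## IV. FEEDBACK AND FORWARD-LOOKING MODELS

We now drop A.3–A.5. The state $X_n\in\mathcal X$ may be driven by past forecasts, and $\delta_n$ may depend on the next forecast $u_{n+1}$. In the latter case the update has to wait one period, so we allow a delay $\tau\in\{0,1\}$:

$$\xi_{n+1+\tau}=\xi_{n+\tau}+a_n\delta_n\tilde P_{k(n)}\nabla_\xi f(X_n;\xi_n),\qquad\xi_{1+\tau}=\xi_1. \tag{4.1}$$

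Here $\tilde P_k$ applies $P_k$ and then divides the coordinates of $W^2,\dots,W^D$ by $k$. For one hidden layer, $\tilde P_k=P_k$. As before, $\hat\theta_n=f(\cdot\,;\xi_n)$ and $u_n=\hat\theta_n(X_n)$.

**ASSUMPTION B.1:** There is a bounded measurable $\theta_o$ such that, with $e_n=u_n-\theta_o(X_n)$,

$$\delta_n=\varepsilon_n-\lambda_ne_n+\beta_ne_{n+1},\qquad\mu\le\lambda_n\le L,\quad|\beta_n|\le\beta<\mu. \tag{4.2}$$

The coefficients $\lambda_n,\beta_n$ may be random, while $\mu,L,\beta$ are constants. For some filtration $\{\mathcal F^n\}$, $e_n$ is $\mathcal F^n$-measurable, $\varepsilon_n$ is $\mathcal F^{n+1}$-measurable, $E[\varepsilon_n\mid\mathcal F^n]=0$, and $E[\varepsilon_n^4\mid\mathcal F^n]$ is bounded by a constant.

**ASSUMPTION B.2:** Either $\theta_o$ is continuous, or $\{X_n\}$ is stationary and ergodic.

**ASSUMPTION B.3:** $a_n/a_{n+1}\to1$, and $w_j=O(s_j^{-p})$, where $p>1$ if $D=1$ and $p>2$ if $D\ge2$.

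At every depth, A.2 and B.3 hold for $a_n=1/n$ with $k(n)=\lceil(\log(n+1))^4\rceil$. They also hold for $a_n=n^{-0.9}$ with $k(n)=\lceil\sqrt n\,\rceil$.

The key step is that the residuals become uncorrelated with every continuous function of the state.

**LEMMA 4.1:** Let (4.1) satisfy A.1, A.2, B.1 and B.3. For every $g\in C(\mathcal X)$,

$$\sum_{n\le N}a_n\delta_ng(X_n)=o(t_N)\quad\text{a.s.}$$

**THEOREM 4.2:** Let (4.1) satisfy A.1, A.2 and B.1–B.3. Then

$$\frac1{t_N}\sum_{n\le N}a_n\big(\hat\theta_n(X_n)-\theta_o(X_n)\big)^2\to0\quad\text{a.s.}$$

If $a_n=n^{-\alpha}$ with $\alpha<1$, then $t_N=O(Na_N)$, so the unweighted average tends to zero as well.

**EXAMPLE 4.3** (feedback): The price is $\Phi(X_n,u_n)+\varepsilon_n$, where $u_n$ is its forecast and $\varepsilon_n$ is as in B.1. Suppose that $\Phi$ is continuous and that its difference quotients in $u$ lie in $[1-L,1-\mu]$. The rational forecast solves $\theta_o(x)=\Phi(x,\theta_o(x))$ and is continuous. With $\delta_n$ equal to the forecast error, (4.2) holds with $\beta=0$. The next state may be any $\mathcal X$-valued function of past prices, forecasts and shocks.

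**EXAMPLE 4.4** (forward-looking expectations): Let $\{X_n\}$ be a time-homogeneous Markov chain, independent of $\{\omega_j\}$. The price at date $n$ is $\Phi(X_n,u_n)$, where $u_n$ now forecasts the next price. Suppose that $\Phi$ is measurable, $\Phi(\cdot,0)$ is bounded, and $\Phi$ is Lipschitz in $u$ with constant $\beta<1$. By contraction,

$$\theta_o(x)=E[\Phi(X_{n+1},\theta_o(X_{n+1}))\mid X_n=x]$$

has a unique bounded solution. With $\tau=1$ and $\delta_n=\Phi(X_{n+1},u_{n+1})-u_n$, B.1 holds with $\mu=L=1$. Hence Theorem 4.2 applies to every stationary ergodic chain. The choice $\Phi=r(x)+\beta u$ gives temporal-difference learning, and $\Phi=\max(r(x),\beta u)$ gives optimal stopping.

A mixing rate yields convergence in the norm of $H$ as well.

**COROLLARY 4.5:** In Example 4.4, assume A.1, A.2 and B.3. Suppose that the chain is stationary and absolutely regular at a polynomial rate, and that A.5(1) holds with $\kappa$ small enough for this rate and $D$. Then

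$$t_N^{-1}\sum_{n<N}a_n\|\hat\theta_n-\theta_o\|^2\to0\quad\text{a.s.}$$

In particular, $t_N^{-1}\sum_{n<N}a_n\hat\theta_n\to\theta_o$ in $H$ a.s.

## V. SUMMARY

Under the stated growth conditions, three conclusions hold for RM procedures on sigmoid networks.

(1) Unmodified back-propagation in a widening network is strongly universally consistent at every depth, and remains consistent for stationary mixingale data.

(2) For targets in $\mathcal R$, it converges almost surely at a rate whose exponent is free of the dimension.

(3) In the monotone and contractive models of Section IV, forecasts become rational in time average, even when no objective is being descended.

Several questions remain. We do not know whether the lower bounds on the speed of growth are necessary, or whether the current network converges in norm under the assumptions of Corollary 4.5. Unbounded activations such as the rectifier are not covered. Finally, our results show that training the hidden weights does not destroy consistency; they do not measure what is gained by training them.

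## VI. MATHEMATICAL APPENDIX

The letter $C$ denotes nonrandom constants. The constants implicit in $O(\cdot)$ may depend on the sample path. We write $n^{O(\kappa)}$ for a quantity that is at most $n^{A\kappa}$ for all large $n$, where $A$ depends only on $D$. This notation is used finitely many times, so one small $\kappa$ serves throughout.

The first lemma concerns a single sample path.

**LEMMA A.1:** Consider the RMN or (4.1) under A.1 and A.2. Suppose that the decomposition (4.2) holds and that

$$\sum_{n\le N}a_n(\varepsilon_n^2+\theta_o(X_n)^2)=O(t_N).$$

If $\beta>0$, suppose also that $\theta_o$ is bounded and $a_n/a_{n+1}\to1$. Put $E_N=\sum_{n\le N}a_ne_n^2$, and let $c_n$ be the output weights of $\xi_n$. Then:

(i) $|c_N|^2+E_N+\sum_{n\le N}a_n\delta_n^2=O(t_N)$.

(ii) $(\mu-\beta)E_N\le\sum_{n\le N}a_n\varepsilon_ne_n+\sum_{n\le N}a_n\delta_n\theta_o(X_n)+o(t_N)$.

(iii) $|\xi_N|=O((t_N+k(N))^A)$ for some $A$ depending only on $D$.

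**PROOF:** For the RMN take $\tau=0$. Let $h_n$ be the vector of the $k(n)$ top-layer outputs at $(X_n,\xi_n)$, padded with zeros. Then

$$|h_n|^2\le Ck(n),\qquad c_n\cdot h_n=u_n,\qquad c_{n+1+\tau}=c_{n+\tau}+a_n\delta_nh_n.$$

Expand the squared norm and sum. When $\tau=1$ there is an extra term $a_na_{n-1}\delta_n\delta_{n-1}h_n\cdot h_{n-1}$, which we bound using $2|y\cdot y'|\le|y|^2+|y'|^2$. This gives

$$\tfrac12|c_{N+1+\tau}|^2\le\tfrac12|c_1|^2+\sum_{n\le N}a_n\delta_nu_n+C\sum_{n\le N}a_n^2k(n)\delta_n^2.$$

If $\beta>0$, then $e_{N+1}^2\le C(k(N+1)|c_{N+1}|^2+1)$, and so

$$\sum_{n\le N}a_ne_{n+1}^2\le(1+o(1))E_N+o(1)|c_{N+1}|^2+O(1).$$

In all cases, therefore,

$$\sum_{n\le N}a_n\delta_n^2\le CE_N+o(1)|c_{N+1}|^2+O(t_N). \tag{a.1}$$

By (4.2), $\delta_ne_n\le\varepsilon_ne_n-\mu e_n^2+\tfrac\beta2(e_n^2+e_{n+1}^2)$. Since $u_n=e_n+\theta_o(X_n)$ and $a_nk(n)\to0$, we obtain

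$$\tfrac12|c_{N+1+\tau}|^2+(\mu-\beta)E_N\le\sum_{n\le N}a_n\varepsilon_ne_n+\sum_{n\le N}a_n\delta_n\theta_o(X_n)+o\big(E_N+|c_{N+1}|^2+t_N\big). \tag{a.2}$$

By Young's inequality and (a.1), the two sums together are at most $\tfrac12(\mu-\beta)E_N+o(1)|c_{N+1}|^2+O(t_N)$. Induction on $N$ now gives $|c_N|^2=O(t_N)$, and the rest of (i) follows. Substituting (i) into (a.2) gives (ii).

Let $\chi^l$ be the gradient of $f$ with respect to the argument of $\sigma$ in layer $l$. By the chain rule,

$$|\chi^l|\le C|c|\prod_{i>l}(1+|W^i-I|). \tag{a.3}$$

The gradients with respect to $W^1$, $b^l$ and $W^l$ are $\chi^1\tilde x^{\top}$, $\chi^l$ and $\chi^l(h^{l-1})^{\top}$. A step in layer $l$ thus has norm at most $Ca_n|\delta_n|\sqrt{k(n)}\,|\chi^l|$. Part (i) gives $\sum_{n\le N}a_n|\delta_n|=O(t_N)$. Since (a.3) involves only higher layers, (iii) follows by downward induction from $l=D$. ∎

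Next we compare a set of chains with its state at birth. Let $g=\int q\varphi\,d\pi\in\mathcal R$. For a set $J$ of $m$ chains, define

$$\hat g_J=\frac1m\sum_{j\in J}q(\omega_j)\varphi(\cdot\,,\omega_j),\qquad g_J(\cdot\,;\xi)=\frac1m\sum_{j\in J}q(\omega_j)h_j^D(\cdot\,;\xi).$$

Let $\ell_j(\xi)$ be the sum of the absolute values of the coordinates of $\xi$ that belong to the weights and biases entering chain $j$. Put $[\xi]_J=(\sum_{j\in J}\ell_j(\xi)^2)^{1/2}$. This is a seminorm. By the Cauchy-Schwarz inequality, $[\xi]_J^2\le CK_k|\xi|^2$ if $\xi$ has width at most $k$.

**LEMMA A.2:** Under A.1:

(i) $\mathcal R$ is dense in $C(\mathcal X)$.

(ii) $\sup_x|g_J(x;\xi)-\hat g_J(x)|\le C\sup|q|\,m^{-1/2}[\xi]_J$.

**PROOF:** Hornik (1991, Theorem 2) shows that if $\psi$ is continuous, bounded and nonconstant, then the functions $x\mapsto\psi(\omega\cdot\tilde x)$ span a dense subspace of $C(\mathcal X)$. This applies to $\psi=\sigma\circ\cdots\circ\sigma$. Taking $q$ to be the normalized indicator of a small ball shows that each $\varphi(\cdot,\omega)$ lies in the closure of the linear space $\mathcal R$. This proves (i).

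For $l\ge2$, the argument of $\sigma$ in unit $j$ of layer $l$ is

$$h_j^{l-1}+\sum_i(W^l-I)_{ji}h_i^{l-1}+b_j^l.$$

Since $\sigma$ is bounded and Lipschitz, induction on $l$ gives $|h_j^D(x;\xi)-\varphi(x,\omega_j)|\le C\ell_j(\xi)$. Summing over $J$ gives (ii). ∎

**PROOF OF LEMMA 2.1:** Under A.3, the decomposition (4.2) holds with $\beta=0$ and $\varepsilon_n=\rho(Z_n,\theta_o(X_n))$. The stationary sequence $\varepsilon_n^2+\theta_o(X_n)^2$ is integrable. As $a_n$ is nonincreasing, the ergodic theorem and summation by parts verify the hypothesis of Lemma A.1. Hence there is an $A$, depending only on $D$, such that the events

$$\Omega_m=\Big\{k(4m)+\sum_{j\le k(4m)}|\omega_j|+|\xi_m|\le m^{A\kappa}\Big\}\in\mathcal G^m$$

occur for all large $m$, a.s.

By A.1, $f$ and its derivatives of order at most two in $(x,\xi)$ are bounded, for $x$ in the convex hull of $\mathcal X$, by a polynomial in the width and the norm of the weights. Its degree depends only on $D$. Put

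$$\Psi(z,\xi)=\rho(z,f(x;\xi))\nabla_\xi f(x;\xi),\qquad\zeta_n=1+|\rho(Z_n,0)|.$$

On $\Omega_m$, consider the coordinates of width $k(4m)$ and any ball of radius $m^{O(\kappa)}$ about the origin. There $\Psi(Z_n,\cdot)$ is bounded and Lipschitz with constant $m^{O(\kappa)}\zeta_n$, and $F$ is bounded and Lipschitz with constant $m^{O(\kappa)}$.

Divide the dates into blocks $[m,m')$, where $m=i^2$ and $m'=(i+1)^2$. For $n$ in such a block, define

$$\bar\xi_n=\xi_m+\sum_{m\le v<n}a_vP_{k(v)}F(\xi_m).$$

Define $R_n$ by the recursion in the statement. Put

$$B_m=\sum_{m\le n<m'}\zeta_n,\qquad\Lambda_m=1_{\Omega_m}\sum_{m\le n<m'}a_nP_{k(n)}\big(\Psi(Z_n,\xi_m)-F(\xi_m)\big).$$

In every late block, $|\xi_n-\xi_m|$ and $|\bar\xi_n-\xi_m|$ are at most $m^{-1+O(\kappa)}B_m$. Replacing $\xi_n$ and $\bar\xi_n$ by $\xi_m$ in $\Psi$ and $F$ therefore gives

$$\sum_{m\le n<m'}|R_n|\le m^{-2+O(\kappa)}B_m^2+|\Lambda_m|.$$

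A block has at most $3\sqrt m$ dates, so $EB_m^2\le Cm$. Let $U_n$ be one coordinate of $1_{\Omega_m}(\Psi(Z_n,\xi_m)-F(\xi_m))$. Conditioning on $\mathcal G^n$ and using A.4,

$$|EU_nU_{n+j}|\le m^{O(\kappa)}(1+j)^{-\nu}\qquad(n\ge m,\ j\ge0).$$

There are $m^{O(\kappa)}$ coordinates, and the coefficient of $U_n$ in $\Lambda_m$ is nonrandom and lies in $[0,a_m]$. Thus $E|\Lambda_m|^2\le m^{-1-\nu/2+O(\kappa)}$. For small $\kappa$, the series

$$\sum_{m=i^2}m^{\nu/8}\big(m^{-2+O(\kappa)}B_m^2+|\Lambda_m|\big)$$

has finite expectation and so converges a.s. Both estimates of the lemma follow. ∎

**PROOF OF THEOREM 2.2:** Put $\bar\theta_n=f(\cdot\,;\bar\xi_n)$, $V_n=V(\bar\theta_n)$ and $G_n=P_{k(n)}F(\bar\xi_n)$. By Lemma 2.1 and the derivative bounds in its proof,

$$\|\bar\theta_n-\hat\theta_n\|^2\le n^{-2\eta+O(\kappa)}=O(1/t_n). \tag{a.4}$$

By (2.1), it suffices to prove that $V_n\to0$.

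*Step 1: descent.* Taylor's formula gives

$$V_{n+1}\le V_n-a_n|G_n|^2+v_n,\qquad v_n=n^{O(\kappa)}(a_n^2+|R_n|),\qquad\sum_nt_{n+1}v_n<\infty. \tag{a.5}$$

Hence $V_n$ converges to some $V_\infty\ge0$, and $\sum a_n|G_n|^2<\infty$.

*Step 2: the output layer.* For $j\le k(n)$, the coordinate of $G_n$ belonging to the $j$-th output weight is $(M(\bar\theta_n),h_j^D(\cdot\,;\bar\xi_n))$. If $\bar c_n$ denotes the output weights of $\bar\xi_n$, then

$$\tfrac12|\bar c_{n+1}|^2-\tfrac12|\bar c_n|^2\le a_n(M(\bar\theta_n),\bar\theta_n)+n^{O(\kappa)}(a_n^2+|R_n|).$$

The last term is summable. Therefore

$$-\sum_{n<N}a_n(M(\bar\theta_n),\bar\theta_n)\le O(1). \tag{a.6}$$

*Step 3: cohorts.* Fix $g=\int q\varphi\,d\pi\in\mathcal R$. Choose nonrandom integers $k(1)<j_1<j_2<\cdots$ such that $j_{r+1}/j_r$ and $s_{j_{r+1}}/s_{j_r}$ are bounded.

Cohort $J_r$ consists of the $m_r=j_{r+1}-j_r$ chains $j_r,\dots,j_{r+1}-1$. Put $N_r=n_{j_r}$, and let $I_r=[N_r,N_{r+1})$, which may be empty. Define

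$$T_r=\sum_{n\in I_r}a_n=\sum_{j\in J_r}w_j,\qquad\Delta_r=\sum_{n\in I_r}a_n|G_n|^2,\qquad Q_r=m_r\|\hat g_{J_r}-g\|^2.$$

By Step 1, $\sum\Delta_r<\infty$. Each $\hat g_{J_r}$ is an average of bounded i.i.d. elements of $H$ with mean $g$. Hence the $Q_r$ are independent, and $EQ_r^2$ is bounded by a constant that does not depend on the cohort sizes.

For $n\in I_r$ with $r\ge2$, we compare $\bar\theta_n$ with $g_n=g_{J_{r-1}}(\cdot\,;\bar\xi_n)$. By convexity,

$$V_n\le V(g_n)+(M(\bar\theta_n),g_n)-(M(\bar\theta_n),\bar\theta_n). \tag{a.7}$$

The last term is controlled by (a.6). For the middle term, all chains of $J_{r-1}$ exist during $I_r$, so $|(M(\bar\theta_n),g_n)|\le\sup|q|\,m_{r-1}^{-1/2}|G_n|$. Thus

$$\sum_{n\in I_r}a_n(M(\bar\theta_n),g_n)\le C\big(T_r\Delta_r/m_{r-1}\big)^{1/2}\le C\big(T_r/m_{r-1}+\Delta_r\big).$$

For the first term, the chains of $J_{r-1}$ are at their birth values in $\bar\xi_{N_{r-1}}$, and the width during $I_r$ is below $j_{r+1}$. By Lemma A.2(ii),

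$$\|g_n-\hat g_{J_{r-1}}\|^2\le\frac{CK_{j_{r+1}}}{m_{r-1}}\,|\bar\xi_n-\bar\xi_{N_{r-1}}|^2.$$

By the recursion for $\bar\xi_n$ and the Cauchy-Schwarz inequality,

$$|\bar\xi_n-\bar\xi_{N_{r-1}}|^2\le2(T_{r-1}+T_r)(\Delta_{r-1}+\Delta_r)+2\Big(\sum_{i\in I_{r-1}\cup I_r}|R_i|\Big)^2.$$

The bounded ratios imply $T_rK_{j_{r+1}}=N_{r-1}^{O(\kappa)}$. By Lemma 2.1, the terms in $R_i$ thus make a finite total contribution to $\sum a_n\|g_n-\hat g_{J_{r-1}}\|^2$. Also, by (2.1),

$$V(g_n)\le\tfrac{3L}2\big(\|g-\theta_o\|^2+Q_{r-1}/m_{r-1}+\|g_n-\hat g_{J_{r-1}}\|^2\big).$$

Multiply (a.7) by $a_n$ and sum. For $N=N_{\bar r+1}$ we obtain

$$\begin{aligned}\sum_{n<N}a_nV_n\le{}&O(1)+\tfrac{3L}2t_N\|g-\theta_o\|^2+C\sum_{r=2}^{\bar r}\frac{T_r(1+Q_{r-1})}{m_{r-1}}\\&+C\sum_{r=2}^{\bar r}\frac{K_{j_{r+1}}(T_{r-1}+T_r)^2}{m_{r-1}}(\Delta_{r-1}+\Delta_r).\end{aligned} \tag{a.8}$$

The constant $C$ depends on $q$ but not on the choice of cohorts.

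*Step 4: conclusion.* Give all cohorts the same size $m$. The ratio conditions hold because $w_j=o(s_j)$. By A.5(2),

$$K_{j_{r+1}}(T_{r-1}+T_r)^2=o(t_{N_{r+1}}).$$

As $\sum\Delta_r<\infty$, the last sum in (a.8) is $o(t_N)$ a.s. The preceding sum has expectation at most $Ct_N/m$. The left side divided by $t_N$ tends to $V_\infty$. Fatou's lemma therefore gives

$$EV_\infty\le\tfrac{3L}2\|g-\theta_o\|^2+C/m.$$

First let $m\to\infty$. Then let $g\to\theta_o$ in $H$, which is possible by Lemma A.2(i). It follows that $V_\infty=0$ a.s. ∎

**PROOF OF COROLLARY 2.3:** Only A.5(2) needs checking. For $j\ge2$ we have $n_j=\lfloor\exp((j-1)^{1/\gamma})\rfloor$. Hence $s_j\sim j^{1/\gamma}$ and $w_j=O(j^{1/\gamma-1})$. Thus $K_jw_j^2/s_j=O(K_jj^{1/\gamma-2})\to0$. ∎

**PROOF OF THEOREM 3.1:** Multiplying (a.5) by $t_{n+1}=t_n+a_n$ and summing gives

$$t_NV_N+\sum_{n<N}t_{n+1}a_n|G_n|^2\le\sum_{n<N}a_nV_n+O(1). \tag{a.9}$$

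We apply (a.8) with $g=\theta_o$ and $m_r=\lceil\epsilon s_{j_r}\rceil$. Here $\epsilon>0$ is small, and $j_1$ is so large that $\epsilon s_{j_1}\ge1$.

The hypothesis gives $s_j\le Cj$ and $T_r\le Cm_rK_{j_r}^{-1/2}$. For small $\epsilon$ it follows that

$$j_{r+1}\le2j_r,\qquad s_{j_{r+1}}\le2s_{j_r},\qquad m_{r+1}\le4m_r.$$

Consequently, with $C$ independent of $\epsilon$,

$$\frac{K_{j_{r+1}}(T_{r-1}+T_r)^2}{m_{r-1}}\le Cm_{r-1}\le2C\epsilon\,t_{N_{r-1}}.$$

The last term of (a.8) is thus at most $C\epsilon\sum_{n<N}t_na_n|G_n|^2$. By (a.9), it can be absorbed into the left side once $C\epsilon\le1/2$. Fix such an $\epsilon$.

The coefficients $T_r/m_{r-1}$ are bounded and comparable to $\log(s_{j_{r+1}}/s_{j_r})$. Their sum is therefore of exact order $\log t_N$. Kolmogorov's strong law, applied to the independent variables $Q_r$, shows that the remaining sum in (a.8) is $O(\log t_N)$ a.s.

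Hence $\sum_{n<N}a_nV_n=O(\log t_N)$ along the dates $N_r$. Since $t_{N_{r+1}}\le2t_{N_r}$, this holds for all $N$. Now use (a.9), (2.1) and (a.4). ∎

**PROOF OF LEMMA 4.1:** We use the martingale strong law in the following form: a locally square-integrable martingale whose predictable quadratic variation is $O(t_N)$ is a.s. $o(t_N)$. Applied to $\sum a_n(\varepsilon_n^2-E[\varepsilon_n^2\mid\mathcal F^n])$, it gives $\sum_{n\le N}a_n\varepsilon_n^2=O(t_N)$. So Lemma A.1 applies. In particular $\sum_{n\le N}a_n|\delta_n|=O(t_N)$, and by Lemma A.2(i) we may assume that $g\in\mathcal R$.

We first show that $|\chi^l|=O(\sqrt{t_n})$ at date $n$ for every $l$. For $D=1$ this follows from (a.3) and Lemma A.1(i).

For $D\ge2$, B.3 gives $t_n^{p+1}=O(k(n))$. Under (4.1), a step in $W^l$ with $l\ge2$ has norm at most $Ca_n|\delta_n||\chi^l|/\sqrt{k(n)}$. If $|W^i-I|$ is bounded for all $i>l$, this is $O(a_n|\delta_n|t_n^{-p/2})$ by (a.3). As $p>2$, these steps are summable, so $|W^l-I|$ is bounded. Downward induction from $l=D$ and (a.3) prove the claim.

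Now let $I_r=\{n:r\le t_n<r+1\}$, and let $J_r$ be the set of the $m_r$ chains born during $I_{r-1}$. By B.3, $r^p=O(m_r)$, so $r/m_r\to0$. Put $S_r=\sum_{n\in I_r}a_n|\delta_n|$. Lemma A.1(i) gives $\sum_{r\le\bar r}S_r^2=O(\bar r)$.

For $n\in I_r$, let $g_n=g_{J_r}(\cdot\,;\xi_n)$. By the recursion for the output weights, $\sum_{n\in I_r}a_n\delta_ng_n(X_n)$ is the inner product of the vector $(q(\omega_j)/m_r)_{j\in J_r}$ with a difference of two output vectors. Each of these has norm $O(\sqrt r)$. Hence

$$\sum_{n\in I_r}a_n\delta_ng_n(X_n)=O\big(\sqrt{r/m_r}\big)=o(1).$$

At dates in $I_r$, the chains of $J_r$ have been changed only by steps indexed in $I_{r-1}\cup I_r$. Because of the factor $1/k$ in $\tilde P_k$, the seminorm $[\cdot]_{J_r}$ of step $n$ is at most $Ca_n|\delta_n|\sum_l|\chi^l|$. Lemma A.2(ii) then gives

$$\sup_x|g_n(x)-\hat g_{J_r}(x)|=O\big(\sqrt{r/m_r}\big)(S_{r-1}+S_r).$$

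The law of large numbers in the separable Banach space $C(\mathcal X)$ gives $E\sup_x|\hat g_{J_r}-g|\to0$. Changing one $\omega_j$ alters this supremum by at most $C/m_r$. By the bounded differences inequality, it exceeds its mean by $\epsilon$ with probability at most $\exp(-m_r\epsilon^2/C)$. The Borel-Cantelli lemma shows that it tends to zero a.s.

Combining these estimates,

$$\Big|\sum_{n\in I_r}a_n\delta_ng(X_n)\Big|\le o(1)\,(1+S_{r-1}^2+S_r^2).$$

The sum over $r\le\bar r$ is $o(\bar r)$. A final incomplete period contributes $O(\sqrt{\bar r})$. ∎

**PROOF OF THEOREM 4.2:** We bound the right side of Lemma A.1(ii). The martingale $\sum a_n\varepsilon_ne_n$ has predictable quadratic variation at most $CE_N=O(t_N)$, so it is $o(t_N)$.

Given $\epsilon>0$, B.2 provides a continuous $g$ with

$$\limsup_Nt_N^{-1}\sum_{n\le N}a_n(\theta_o(X_n)-g(X_n))^2\le\epsilon^2\quad\text{a.s.}$$

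If $\theta_o$ is continuous, take $g=\theta_o$. Otherwise approximate $\theta_o$ in $L_2$, and use the ergodic theorem and summation by parts.

By Lemma 4.1 and the Cauchy-Schwarz inequality,

$$\limsup_Nt_N^{-1}\Big|\sum_{n\le N}a_n\delta_n\theta_o(X_n)\Big|\le\epsilon\,\Big(\limsup_Nt_N^{-1}\sum_{n\le N}a_n\delta_n^2\Big)^{1/2}.$$

The last factor is finite by Lemma A.1(i). Letting $\epsilon\to0$ along a sequence gives $E_N=o(t_N)$ a.s. ∎

**PROOF OF COROLLARY 4.5:** Fix a Lipschitz function $g$, and put $\psi_n=(\hat\theta_n-g)^2$. Use the blocks and the events $\Omega_m$ from the proof of Lemma 2.1, with $Z_n=X_n$.

By Lemma A.1, $|\xi_n|$ and $|\delta_n|$ are $n^{O(\kappa)}$. Thus $\sup_x|\psi_n-\psi_m|\le m^{-1/2+O(\kappa)}$ within every late block. The total error from replacing $\psi_n$ by $\psi_m$, with weights $a_n$, is therefore finite.

On $\Omega_m$, the $\mathcal G^m$-measurable function $\psi_m$ is bounded by $m^{O(\kappa)}$. By Berbee's lemma, the variables

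$$U_n=1_{\Omega_m}\big(\psi_m(X_n)-\|\hat\theta_m-g\|^2\big)$$

satisfy the covariance bound used for $\Lambda_m$, for some $\nu>0$. The block sums of $a_nU_n$ are thus absolutely summable a.s. An incomplete block contributes $o(1)$. Consequently

$$\sum_{n<N}a_n\|\hat\theta_n-g\|^2=\sum_{n<N}a_n\psi_n(X_n)+O(1).$$

By Theorem 4.2 and the ergodic theorem, the right side divided by $t_N$ tends to $\|\theta_o-g\|^2$. Hence

$$\limsup_Nt_N^{-1}\sum_{n<N}a_n\|\hat\theta_n-\theta_o\|^2\le4\|\theta_o-g\|^2.$$

Lipschitz functions are dense in $H$, which proves the first assertion. The second follows by convexity. ∎
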